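# A Short Proof of the Antiweb Theorem for the Feasible Subsystem Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infeasible system $Ax\le b$ in which each single inequality is feasible, and the polytope spanned by the incidence vectors of its feasible subsystems. Amaldi, Pfetsch and Trotter determined which generalized antiwebs occur as families of *Irreducible Infeasible Subsystems* (IISs), and which of these give rank facets of the polytope. Their proof depends on a theorem about unbounded polyhedra that was obtained by topological methods. We prove the same classification directly from the Farkas Lemma. The main step is to choose the IIS whose normalized certificate of infeasibility is weakest, and to subtract this certificate from a combination of two others.

**Key words.** Infeasible linear systems – Farkas Lemma – IIS-hypergraphs – generalized antiwebs – rank facets

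## 1 Introduction

Let $\Sigma:\{Ax\le b\}$, with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, be infeasible. The problem MAX FS asks for a largest feasible subsystem of $\Sigma$. The obstructions to feasibility are the inclusion-minimal infeasible subsystems, called IISs. Gleeson and Ryan [2] identified them with the vertices of an alternative polyhedron, Ryan [10] studied the hypergraphs they form, and Parker [7] showed that they give facets of the associated covering polytope.

For general independence systems, Laurent [6] obtained a large class of facets from *generalized antiwebs*. Amaldi, Pfetsch and Trotter [1] proved that very few of these occur in MAX FS. In a generalized antiweb formed by the IISs on $s$ inequalities, the IISs must be the cyclic intervals of length $s$ or those of length $s-2$. They also determined when the resulting rank inequality defines a facet. These results are Proposition 3 and Theorem 8 of [1], the concluding results of that paper, and they are our subject.

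The proof in [1] has four parts. A simplex decomposition of IISs is used to show that every IIS is closed. The IIS-hypergraph is then dualized and complemented, which gives the vertex-facet incidences of a possibly unbounded polyhedron. Next comes a theorem of Joswig, Kaibel, Pfetsch and Ziegler [4, Proposition 5.10] on polyhedra with circulant incidence matrices. Finally, two facet criteria from [6] are applied. Most of the difficulty lies in the third part: the proof in [4] determines the graph of a simple and simplicial polyhedron, computes a Möbius function, and detects boundedness from the homotopy type of the face poset. The thesis [8] treats both subjects. We know of no earlier proof that avoids this route.

Here these ingredients are replaced by two short lemmas on Farkas certificates and a direct check of the facets. We assume only the Farkas Lemma and the elementary facts that a nonempty polyhedron without lines has a vertex and that a facet has codimension one.

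Several of the techniques are familiar. The ratio test in Lemma 1 is the usual one for vectors of minimal support [9], and it also appears in [1, Lemma 1]. Studying a polyhedron from its highest vertex is a standard device, used for instance by Kalai [5] and, for bounded faces of unbounded polyhedra, by Herrmann and Joswig [3]. The facet check is a special case of the critical graph argument of [6]. Our contribution is Lemma 2 and its use in place of the polyhedral and topological theory.

Section 2 contains the two lemmas. Section 3 classifies the generalized antiwebs that are IIS-hypergraphs, and Section 4 determines the facets. Throughout, a subset of $[m]=\{1,\dots,m\}$ is identified with the subsystem it indexes, and $\operatorname{supp}(y)$ is the set of indices of the nonzero components of $y$.

## 2 Irreducible Infeasible Subsystems

Call $y\in\mathbb R^m$ a *certificate* if
$$y\ge 0,\qquad yA=0,\qquad yb<0 .$$

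**Farkas Lemma.** *A set $S\subseteq[m]$ is infeasible if and only if it contains the support of a certificate.*

Thus the IISs are exactly the minimal supports of certificates. In particular, no IIS contains another.

The first lemma includes the known fact [1, 7] that IISs are closed.

**Lemma 1.** *Let $C$ be an IIS and $e\in[m]\setminus C$. Then $C\cup\{e\}$ contains at most one IIS besides $C$. If $\{e\}$ is feasible, then $(C\cup\{e\})\setminus\{i\}$ is feasible for some $i\in C$.*

*Proof.* Suppose that $C\cup\{e\}$ contains two further IISs $D\ne D'$. Both contain $e$. Take certificates $y,u,v$ with supports $C,D,D'$, scaled so that $u_e=v_e$. By symmetry assume $ub\ge vb$. Then $w:=u-v$ is supported in $C$, satisfies $wA=0$ and $wb\ge0$, and is positive on $D\setminus D'\neq\emptyset$. For $\lambda:=\min\{y_k/w_k \mid w_k>0\}$, the vector $y-\lambda w$ is a certificate whose support is a proper subset of $C$. This is a contradiction.

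For the second claim, if there is a further IIS $D$, then $D\neq\{e\}$ and we take $i\in C\cap D$. Otherwise we take any $i\in C$. In both cases $(C\cup\{e\})\setminus\{i\}$ contains no IIS. □

The next lemma is the main step.

**Lemma 2.** *Every infeasible system has an IIS $C$ with the following property. If $D$ and $D'$ are IISs different from $C$ with $C\subseteq D\cup D'$, then there are distinct $i\in C\cap D$ and $j\in C\cap D'$ such that $(D\cup D')\setminus\{i,j\}$ is infeasible.*

*Proof.* For each IIS fix a certificate with that support whose components sum to $1$. Among these finitely many vectors let $y$ maximize $yb$, and put $C:=\operatorname{supp}(y)$. Given $D$ and $D'$, let $u$ and $v$ be their fixed certificates, and consider
$$R:=\{(\alpha,\beta)\in\mathbb R^2\mid \alpha u_k+\beta v_k\ge y_k\ \text{ for all } k\in C\}.$$
This polyhedron is nonempty because $C\subseteq D\cup D'$. An index $k\in C\setminus D'$ forces $\alpha>0$, and an index $k\in C\setminus D$ forces $\beta>0$. Hence $R$ contains no line and has a vertex $(\alpha,\beta)$.

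At this vertex two linearly independent constraints $i,j\in C$ are tight. Name them so that $u_iv_j>u_jv_i$. Then $u_iv_j>0$, so $i\in D$ and $j\in D'$. The vector
$$z:=\alpha u+\beta v-y$$
is nonnegative, satisfies $zA=0$, and is supported in $(D\cup D')\setminus\{i,j\}$. It is positive on $D\setminus C\ne\emptyset$, so the sum $\alpha+\beta-1$ of its components is positive. By the choice of $y$,
$$zb=\alpha\,ub+\beta\,vb-yb\le(\alpha+\beta-1)\,yb<0 .$$
Thus $z$ is a certificate. □

## 3 IIS-hypergraphs

A family of subsets of a finite set $S$ is an *IIS-hypergraph* if it is the family of all IISs of some infeasible system whose inequalities are indexed by $S$.

Let $2\le q\le t\le s$ be integers, and identify $S$ with $\mathbb Z_s=\{0,\dots,s-1\}$. A *$t$-interval* is a set $\{k,k+1,\dots,k+t-1\}$, taken modulo $s$, and a 2-interval is called an *adjacent pair*. The *generalized antiweb* $\mathcal{AW}(s,t,q)$ consists of all $q$-element sets that lie in a $t$-interval.

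**Proposition 1** ([1, Proposition 3]). *For $2\le q\le t\le s$, the family $\mathcal{AW}(s,t,q)$ is an IIS-hypergraph if and only if $q=t$ and $t\in\{s,s-2\}$.*

*Proof.* (⇒) If $q<t$ or $q=t=s-1$, then there is a set of size $q+1$ all of whose $q$-element subsets are IISs. There are $q+1\ge3$ such subsets, contrary to Lemma 1. So $q=t\ne s-1$, and the IISs are the $t$-intervals.

Suppose that $t\le s-3$. After a rotation, the IIS given by Lemma 2 is $C=\{1,\dots,t\}$. Since $t\geq2$, it is covered by
$$D=\{0,\dots,t-1\}\quad\text{and}\quad D'=\{2,\dots,t+1\}.$$
The union $D\cup D'=\{0,\dots,t+1\}$ misses $s-1$, so the only IISs it contains are $C$, $D$ and $D'$. Deleting any $i\in C\cap D$ and any $j\in C\cap D'$ destroys all three and leaves a feasible set. This contradicts Lemma 2.

(⇐) For $t=s$, take the system $x_k-x_{k+1}\le-1$, $k\in\mathbb Z_s$. It is infeasible, and it becomes feasible when any inequality is deleted.

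For $t=s-2$, and hence $s\ge4$, take the system
$$x_k-3x_{k-1}+3x_{k-2}-x_{k-3}\le-1,\qquad k=0,\dots,s-1, \tag{1}$$
in the variables $x_0,\dots,x_{s-4}$. Here indices are ordinary integers, and all other $x_k$ are read as $0$. The condition $yA=0$ says that the third differences of $y$ vanish. So the certificates are the nonzero nonnegative vectors $(f(0),\dots,f(s-1))$, where $f$ is a polynomial of degree at most two.

If such a vector has zeros $i<j$, then $f(X)=c(X-i)(X-j)$ with $c\ne0$. For $c>0$ this is nonnegative on $\{0,\dots,s-1\}$ exactly when $j=i+1$, and for $c<0$ exactly when $(i,j)=(0,s-1)$. The maximal zero sets of certificates are therefore the adjacent pairs, and the IISs are their complements, the $(s-2)$-intervals. □

System (1) is an explicit form of the correspondence with polygons found in [1], for a polygon inscribed in a parabola.

## 4 Feasible Subsystem Polytope

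Assume from now on, as in [1], that each single inequality of $\Sigma$ is feasible. Let $P_{FS}(\Sigma)\subseteq\mathbb R^m$ be the convex hull of the incidence vectors of the feasible subsystems. It contains $0$ and all unit vectors, so it is full-dimensional.

For $S\subseteq[m]$, let $r(S)$ be the largest size of a feasible subset of $S$. The *rank inequality* $\sum_{e\in S}\xi_e\le r(S)$ holds for all $\xi\in P_{FS}(\Sigma)$. The set $S$ is *closed* if $r(S\cup\{e\})>r(S)$ for every $e\notin S$.

**Theorem 1** ([1, Theorem 8]). *Let $\Sigma$ be an infeasible system in which each single inequality is feasible. Let $S\subseteq[m]$ and $s=|S|$, and suppose that the IISs contained in $S$ form an $\mathcal{AW}(s,t,q)$ with $2\le q\le t\le s$. Then*
$$\sum_{e\in S}\xi_e\le\left\lfloor\frac{s(q-1)}{t}\right\rfloor \tag{2}$$
*defines a facet of $P_{FS}(\Sigma)$ if and only if $q=t$ and one of the following holds:*

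*i. $t=s$;*

*ii. $t=s-2$, $t\ne2$, and $S$ is closed.*

*Proof.* Identify $S$ with $\mathbb Z_s$. Proposition 1, applied to the subsystem $S$, gives $q=t\in\{s,s-2\}$. The right-hand side of (2) is then $s-\lceil s/t\rceil$.

- If $t=s$, the largest feasible subsets of $S$ are the sets $S\setminus\{i\}$, and $r(S)=s-1$. By Lemma 1, $S$ is closed.
- If $t=s-2$, then $S\setminus T$ is infeasible exactly when $T$ lies in an adjacent pair. The largest feasible subsets of $S$ are the complements of the nonadjacent pairs, and $r(S)=s-2$.

In both cases (2) is the rank inequality of $S$. Let $F$ be the face it defines.

(⇒) We must exclude two situations with $t=s-2$. If $r(S\cup\{e\})=r(S)$ for some $e\notin S$, then (2) is the sum of the rank inequality of $S\cup\{e\}$ and $-\xi_e\le0$. If $t=2$, then $s=4$ and (2) is the sum of the valid inequalities $\xi_0+\xi_1\le1$ and $\xi_2+\xi_3\le1$. In either situation $F$ lies in two distinct hyperplanes, so it is not a facet.

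(⇐) Let $c\xi=\gamma$ be any equation that holds on $F$. Since $S$ is closed, for each $e\notin S$ there is a feasible set $I\cup\{e\}$ with $I\subseteq S$ and $|I|=r(S)$. The incidence vectors of $I$ and $I\cup\{e\}$ both lie in $F$, so $c_e=0$.

Now let $i\in S$. In case i, compare $S\setminus\{i\}$ with $S\setminus\{i+1\}$. In case ii we have $s\ge5$, so $\{i,i+3\}$ and $\{i+1,i+3\}$ are nonadjacent pairs, and we compare their complements in $S$. In both cases the two incidence vectors lie in $F$, which gives $c_i=c_{i+1}$.

Thus $c$ is constant on $S$ and zero elsewhere. Up to scaling, the nonempty face $F$ satisfies only one linear equation, so it is a facet. □

**Example.** For $s=5$, system (1) reads
$$x_0\le-1,\quad x_1-3x_0\le-1,\quad 3x_0-3x_1\le-1,\quad 3x_1-x_0\le-1,\quad -x_1\le-1 .$$
Its IISs are the five 3-intervals. For instance, $f(X)=(X-3)(X-4)$ gives the certificate $(12,6,2,0,0)$. The whole system is trivially closed, so $\xi_0+\dots+\xi_4\le3$ defines a facet.

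## 5 Concluding Remarks

Lemma 2 uses neither cyclic symmetry nor equal sizes of the IISs. It shows that a nonempty hypergraph cannot be an IIS-hypergraph if each of its edges is covered by two other edges whose union contains no fourth edge.

The dependence on [4] can also be partly reversed. Suppose that a polyhedron has $s$ vertices and $s$ facets, and that the vertex sets of the facets are the $d$-intervals of $\mathbb Z_s$, where $2\le d\le s-2$. By [1, Lemma 3], which turns the incidences of a polyhedron that is not a cone into an IIS-hypergraph by dualizing and complementing, $\mathcal{AW}(s,s-d,s-d)$ is an IIS-hypergraph. Proposition 1 then gives $d=2$. This recovers the restriction on the parameters in [4, Proposition 5.10] without topology.

The complexity results of [1], on smallest IISs, on separation and on recognizing IIS-hypergraphs, are not needed for Theorem 1 and have not been treated here.
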